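# Multi-Agent Imitation Learning: How Hard Is Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator that imitates an expert coordinator should reproduce the expert's payoffs without giving any agent a new reason to disobey. Tang, Swamy, Fang and Wu measured these two requirements by the *value gap* and the *regret gap*, and showed that demonstrations alone cannot close the second. We determine how many counterfactual expert queries it takes when only the dynamics and a reward class are known. The answer is governed by the *screening number* of the class: the largest number of reward functions that can each strictly prefer a different lottery. For every reward class, this number determines the worst-case query complexity up to a factor $\epsilon^{-2}\log(1/\epsilon)$ and a metric entropy term. The upper bound does not depend on the number of states or actions, and needs no coverage, recoverability or policy class. For $m$ agents and $d\ge2$ linear reward features, the minimax complexity is exactly $\Theta_d(m\epsilon^{-(d+3)/2}\log(m/\epsilon))$. We then show how to remove the dimension. If the learner also watches strategic agents respond to its own recommendations, $O(m/\epsilon^2)$ trajectories suffice, although either source of feedback alone requires $e^{\Omega(d)}$.

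## 1 Introduction

A routing service wants to replace an expert dispatcher with a learned one. It has a model of the road network. It knows that drivers care about a few quantities, such as time, tolls and fuel, but not how they weigh them. With obedient drivers, apprenticeship learning solves this problem [1, 2]. It suffices to match the expert's feature averages, and the number of demonstrations needed does not grow with the network.

Tang et al. [3] showed why this fails for strategic drivers. A driver who leaves the recommended route reaches states that no demonstration covers, and the expert's behavior there may be what made obedience worthwhile. Their remedy is to learn the expert under every deviation. Later work gave sample bounds for this approach in tabular and linear Markov games [4, 5, 6]. These results leave open whether the guarantee of apprenticeship learning has a strategic counterpart:

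> ***Is a simple reward class enough to imitate an expert's incentives, and at what cost?***

We study two ways of collecting data.

**Case 1: Querying the Expert.** The learner names a deviation $\phi$ and sees one trajectory of the expert $\sigma_E$ under it. Let $J(\sigma,\phi,f)$ be the deviator's value under mediator $\sigma$ and reward $f$, and let $B(\sigma,f)=\max_\phi J(\sigma,\phi,f)$. Once obedient values are matched, the remaining task is to control the left side of

$$
B(\sigma,f)-B(\sigma_E,f)\;\le\;\underbrace{B(\sigma,f)}_{\text{needs no expert}}-\underbrace{J(\sigma_E,\phi,f)}_{\text{sampled by one query}} .
$$

The inequality holds for any $\phi$, including one that no agent would play against $\sigma$. Thus ***the learner needs only evidence that the expert is equally exploitable, and can choose where to look for it.*** The minimax theorem supplies the right $\phi$. The cost comes from the fact that different rewards may need different evidence.

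**Case 2: Also Watching the Agents.** The learner may also deploy its current mediator and see what the most tempted agent does. The agents reveal where the mediator is weak, and the expert reveals how to respond there.

Our contributions are as follows.

**1. We characterize the query complexity of the regret gap for every reward class.** Our algorithm `BRIBE` reduces the problem to an adversarial bandit over reward functions. Its cost is linear in the screening number, and this dependence is necessary for each class. Its output is a mixture of Markov mediators, which is also necessary.

**2. We find the exact rates for finite and linear classes.** The upper and lower bounds match, including their logarithms.

**3. We show that experts and agents together are exponentially more informative than either alone.** With both, our algorithm `DUEL` closes the regret gap at the true rewards at a dimension-free rate.

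| Reward class | Value gap (standard) | Both gaps, queries only | Both gaps at the true rewards, queries and deployments |
|---|---|---|---|
| Covering number $N$, screening number $D$ | $O(\log(mN)/\epsilon^2)$ | $\Omega(m(D-2))$ and $O(mD\log(1/\epsilon)\log(mN)/\epsilon^2)$ | $O(m\log(2N)/\epsilon^2)$ |
| $K$ functions, worst case | $O(\log(mK)/\epsilon^2)$ | $\Theta(mK\log(mK)/\epsilon^2)$ | $O(m\log K/\epsilon^2)$ |
| $d$ linear features | $O(\log m/\epsilon^2)$ | $\Theta_d(m\epsilon^{-(d+3)/2}\log(m/\epsilon))$ | $O(m/\epsilon^2)$ |

*Table 1: Trajectories needed for per-step error $\epsilon$. The quantities $N$ and $D$ are taken at scales proportional to $\epsilon$.*

All results concern the amount of feedback. We assume known dynamics and do not claim polynomial running time.

## 2 Related Work

**Single-Agent Imitation Learning.** Apprenticeship learning and moment matching give value guarantees in terms of a reward class, and usually return a mixture of policies [1, 2, 7]. Running an online learner over rewards goes back to Syed and Schapire [2] and is also used in inverse optimization [8]. Knowledge of the dynamics matters here: without it, a realizable reward class is insufficient even for one agent [9].

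**Multi-Agent Imitation Learning.** Waugh et al. [10] proposed matching an expert's regret and utility for all linear rewards in normal-form games, where demonstrations already reveal the effect of every deviation. Tang et al. [3] extended the regret objective to Markov games. Further obstacles to offline learning appear in [4, 5, 11].

For equilibrium experts that can be queried, Freihaut et al. [5] obtain $\widetilde O(\epsilon^{-2})$ queries, with polynomial factors in the numbers of states and actions. Viano et al. [6] replace these factors by a polynomial in $d$, assuming linear transitions, linear rewards and an expert that is a limit of softmax-linear policies. Both algorithms are computationally efficient and handle unknown dynamics. Our upper bounds drop their structural assumptions, and our lower bounds show that linear rewards alone cannot give their rates. MAIL-BRO [4] already combines expert queries with best responses, at a cost linear in the number of states and of order $\epsilon^{-4}$.

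**Learning from Strategic Responses.** Recent work learns from agents' deviations [12], from Stackelberg responses [13], or through payments [14]. It does not aim to reproduce an expert's outcome.

**Tools.** Our bandit update is EXP4 [15] with implicit exploration [16]. Our menus are relatives of regret-minimizing sets [17], and their Euclidean bound is the Dudley–Bronshtein–Ivanov construction [18]. The use of independence numbers follows work on feedback graphs [19]. Our lower bounds use a coin identification bound in the spirit of [20], and Tseitin's parity constraints on expanders [21].

## 3 Preliminaries

**Markov Games.** There are $m\ge2$ agents, a horizon $H$, finite state and action sets, and a known initial distribution and transition kernel. Each state belongs to one time step. Agent $i$ has a known map $\psi_i$ from states and joint actions to an outcome space $\mathcal X$.

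A reward class is a set $\mathcal F\subseteq[-1,1]^{\mathcal X}$ containing the zero function. Under a profile $r\in\mathcal F^m$, agent $i$ receives $r_i(\psi_i(s,\vec a))$. For a trajectory $\xi$ we use the normalized return

$$u_i(\xi,f)=\frac1H\sum_{h=1}^H f(\psi_i(s_h,\vec a_h)).$$

Error $\epsilon$ here corresponds to error $\epsilon H$ in [3]. Let $N_{\mathcal F}(\epsilon)$ be the least size of a subset that $\epsilon$-covers $\mathcal F$ in the supremum norm. The linear class $\mathcal F_d$ consists of the functions $\langle w,\cdot\rangle$ with $\|w\|_2\le1$ on the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants.

**Mediators and Deviations.** A Markov mediator draws a joint action given the state and privately recommends each component to its agent. The expert $\sigma_E$ is an arbitrary Markov mediator. The learner's class $\Sigma$ consists of distributions over deterministic Markov mediators, sampled privately at the start of an episode. It contains every Markov mediator, since all recommendations can be drawn in advance.

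Agent $i$ has a finite deviation class $\Phi_i$ containing obedience, and $\Phi$ is the disjoint union of these classes. Our upper bounds allow any such classes, including all history-dependent deviations. Our lower bounds use all maps from a state and a recommendation to an action, as in [3].

Let $J_i(\sigma,\phi,f)$ be the expectation of $u_i(\xi,f)$ when agent $i$ uses $\phi\in\Phi_i$ and the others obey. It is affine in $\sigma\in\Sigma$. We omit $\phi$ when everyone obeys. Define

$$B_i(\sigma,f)=\max_{\phi\in\Phi_i}J_i(\sigma,\phi,f),\qquad \mathcal R(\sigma,r)=\max_i\,[B_i(\sigma,r_i)-J_i(\sigma,r_i)].$$

Both are convex in $\sigma$. A mediator with $\mathcal R(\sigma,r)=0$ is a correlated equilibrium (CE) for $r$.

**Definition 3.1 (Imitation).** A mediator $\sigma$ *$\epsilon$-imitates* $\sigma_E$ if, for every $r\in\mathcal F^m$,

$$\max_i|J_i(\sigma,r_i)-J_i(\sigma_E,r_i)|\le\epsilon,\qquad \mathcal R(\sigma,r)-\mathcal R(\sigma_E,r)\le\epsilon .$$

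We require both conditions because neither implies the other in general [3, Theorems 4.2 and 4.3]. Setting all rewards but one to zero shows that the second condition holds agent by agent. In particular, imitation implies

$$B_i(\sigma,f)\le B_i(\sigma_E,f)+2\epsilon\qquad\text{for all }i,f. \tag{1}$$

**Queries.** A query names $\phi\in\Phi$ and returns one independent trajectory of $\sigma_E$ under $\phi$. Rewards are never observed. Let $Q_{\mathcal F}(m,\epsilon)$ be the least $T$ such that every $m$-agent game admits a $T$-query learner that $\epsilon$-imitates each expert with probability at least $0.9$.

**Matching Values.** Both algorithms begin by querying obedient trajectories, computing their average returns $\widehat J_i(f)$, and forming the compact convex set

$$\widehat\Sigma=\{\sigma\in\Sigma:\ |J_i(\sigma,f)-\widehat J_i(f)|\le\epsilon\text{ for all }i,f\}.$$

With the sample size in Lemma A.1, $\sigma_E\in\widehat\Sigma$ with probability at least $1-\delta/2$. On that event, every member of $\widehat\Sigma$ matches all the expert's values within $2\epsilon$. If $\widehat\Sigma$ is empty, the algorithms stop with an arbitrary output. Throughout, $\epsilon,\delta\in(0,1/2)$.

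## 4 The Query Complexity of the Regret Gap

### 4.1 Screening Numbers and Menus

A *lottery* $P$ is a finitely supported distribution on $\mathcal X$, and $f(P)$ denotes the expectation of $f$. Against a fixed mediator, each deviation offers its agent a lottery, namely the law of its outcome at a uniformly random step.

**Definition 4.1 (Screening Number).** $D_{\mathcal F}(\gamma)$ is the supremum of all $n$ for which there are $f_1,\dots,f_n\in\mathcal F$ and lotteries $P_1,\dots,P_n$ with

$$f_j(P_j)>f_j(P_k)+\gamma\qquad\text{whenever }j\ne k.$$

**Definition 4.2 (Menu Size).** $M_{\mathcal F}(\epsilon)$ is the least $M$ with the following property. For every nonempty finite set $\mathcal P$ of lotteries and every finitely supported distribution $p$ on $\mathcal F$, some $\mathcal Q\subseteq\mathcal P$ of size at most $M$ satisfies

$$\mathbb E_{f\sim p}\Big[\max_{P\in\mathcal P}f(P)-\max_{P\in\mathcal Q}f(P)\Big]\le\epsilon.$$

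Lemma A.2 shows that $M_{\mathcal F}(\epsilon)\le\lceil2D_{\mathcal F}(\epsilon/2)\ln(4/\epsilon)\rceil$. So when few rewards can be screened, a few deviations serve almost all rewards, however large the game is.

### 4.2 `BRIBE`: Bandits over Rewards to Imitate Best-response Envelopes

Let $\mathcal F_0\subseteq\mathcal F$ be a smallest $(\epsilon/4)$-cover. A *type* is a pair $\theta=(i,f)\in\Theta:=[m]\times\mathcal F_0$, and we write $u_\theta,J_\theta,B_\theta$ accordingly. Put $M=M_{\mathcal F}(\epsilon)$. A *plan* is a map $g:\Theta\to\Phi$ with $g(i,f)\in\Phi_i$ that uses at most $M$ deviations per agent.

**Algorithm 1 (`BRIBE`).** Construct $\widehat\Sigma$. Set $\iota=\ln(4|\Theta|/\delta)$, $T=\lceil400mM\iota/\epsilon^2\rceil$ and $\eta=\sqrt{\iota/(mMT)}$. Let $p_1$ be uniform on $\Theta$. For $t=1,\dots,T$:

1. Find a saddle point $(\sigma_t,\nu_t)$ of the bilinear game
$$\min_{\sigma\in\widehat\Sigma}\ \max_{\nu\in\Delta(\text{plans})}\ \mathbb E_{g\sim\nu}\,\mathbb E_{\theta\sim p_t}J_\theta(\sigma,g(\theta)).$$
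2. Draw $g_t\sim\nu_t$ and $\theta_t\sim p_t$ independently. Query $\phi_t=g_t(\theta_t)$ and receive $\xi_t$.
3. With $q_t(\theta)=p_t\{\theta':g_t(\theta')=g_t(\theta)\}$, set
$$\widehat\ell_t(\theta)=\frac{2+u_\theta(\xi_t)-B_\theta(\sigma_t)}4\cdot\frac{\mathbf 1\{g_t(\theta)=\phi_t\}}{q_t(\theta)+\eta},\qquad p_{t+1}(\theta)\propto p_t(\theta)e^{-\eta\widehat\ell_t(\theta)}.$$

Return $\bar\sigma=\frac1T\sum_t\sigma_t$.

The update moves weight toward types whose temptation under the learner has not been matched by evidence about the expert. A plan lets many types share one query.

**Theorem 4.1 (`BRIBE` Upper Bound).** *In every game and for every expert, `BRIBE` returns a mediator that $5\epsilon$-imitates $\sigma_E$ with probability at least $1-\delta$. The number of queries is*

$$O\!\left(\frac{m\,M_{\mathcal F}(\epsilon)}{\epsilon^2}\log\frac{mN_{\mathcal F}(\epsilon/4)}{\delta}\right).$$

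All proofs are in the appendices.

### 4.3 Lower Bounds and Exact Rates

Any screened family can be turned into a hard game. We pair up its rewards and give each pair an off-path decision at which discouraging one member encourages the other. The learner must then discover how the expert resolves each of these trade-offs.

**Theorem 4.2 (Lower Bound for Every Class).** *Let $\gamma\ge56\epsilon$ and let $n\ge1$ be an integer with $D_{\mathcal F}(\gamma)\ge2n+1$. Then*

$$Q_{\mathcal F}(m,\epsilon)\ge c\,mn\log(mn)\,(\gamma/\epsilon)^2.$$

*The bound holds with $H=3$, even if the learner may sample the expert at arbitrary states and return any history-dependent mediator.*

Theorems 4.1 and 4.2, together with Lemma A.2, give the characterization.

**Corollary 4.3 (Screening Characterizes Regret).** *For every reward class,*

$$c\,m\,\big(D_{\mathcal F}(56\epsilon)-2\big)\;\le\;Q_{\mathcal F}(m,\epsilon)\;\le\;C\,m\,D_{\mathcal F}(\epsilon/10)\,\frac{\log(1/\epsilon)\,\log\big(mN_{\mathcal F}(\epsilon/20)\big)}{\epsilon^2}.$$

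Hence a family of classes with polynomial metric entropy can be imitated with polynomially many queries if and only if its screening numbers are polynomial.

**Example (Deadlines and Appointments).** Let the outcome be an arrival time in $[K]$. Appointment rewards $\mathbf 1\{x=k\}$ have $D(1/2)=K$, as point masses show, so they require $\Omega(K)$ queries. Deadline rewards $\mathbf 1\{x\le k\}$ have $D(\gamma)\le1+1/\gamma$. Indeed, ordering a screened family by deadline gives
$$f_j(P_j)>f_j(P_{j-1})+\gamma\ge f_{j-1}(P_{j-1})+\gamma.$$
They therefore need only $O(\log K)$ queries for fixed $m$ and small fixed $\epsilon$. The two classes have the same size and the same VC dimension.

For the two standard kinds of reward class, our bounds match.

**Theorem 4.4 (Exact Rates).** *Let $\epsilon\le1/30$. For $K\ge3$ and $d\ge2$,*

$$\sup_{|\mathcal F|\le K}Q_{\mathcal F}(m,\epsilon)=\Theta\!\left(\frac{mK\log(mK)}{\epsilon^2}\right),\qquad Q_{\mathcal F_d}(m,\epsilon)=\Theta_d\!\left(\frac{m\log(m/\epsilon)}{\epsilon^{(d+3)/2}}\right).$$

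*The same rates hold if only the regret gap is required to be small.*

The hard games for $\mathcal F_d$ grow as $\epsilon$ shrinks, so this is consistent with the tabular $\epsilon^{-2}$ rate of [5].

### 4.4 Mixtures Are Necessary

For the value gap, a mixture can be replaced by a Markov policy with the same occupancy measure. For the regret gap, insisting on a Markov output, as the algorithms of [3–6] do, brings back the size of the state space.

**Theorem 4.5 (Markov Lower Bound).** *There is a class of four rewards, and two-agent games with $H=3$ and arbitrarily large state spaces $\mathcal S$, with the following property. Any learner that returns a Markov mediator and $(1/13)$-imitates each expert with probability $0.9$ needs $\Omega(|\mathcal S|)$ queries.*

In these games `BRIBE` needs $O(1)$ queries.

## 5 Learning from the Expert and the Agents Together

Fix an unknown true profile $r^\star\in\mathcal F^m$. For $\phi\in\Phi_i$, write $\Gamma(\sigma,\phi,r)=J_i(\sigma,\phi,r_i)-J_i(\sigma,r_i)$ for the gain from deviating.

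**Definition 5.1 (Deployment).** When the learner deploys $\sigma$, the environment chooses an agent $i$ and a deviation $\phi\in\Phi_i$ with $\Gamma(\sigma,\phi,r^\star)\ge\mathcal R(\sigma,r^\star)-\alpha$. The learner sees $i$ and one trajectory of $\sigma$ under $\phi$.

Here $\alpha\ge0$ allows imperfect responses. As in the definition of regret, one agent deviates at a time. The learner sees neither rewards nor the map $\phi$.

### 5.1 `DUEL`: Deviations Used with Experts to Learn

`DUEL` uses an online learner that plays $r_t\in\operatorname{conv}(\mathcal F)^m$, observes a linear function $G_t$, and guarantees $\sum_t[G_t(r)-G_t(r_t)]\le\mathrm{Reg}_T$ for every $r\in\mathcal F^m$.

**Algorithm 2 (`DUEL`).** Construct $\widehat\Sigma$. For $t=1,\dots,T$:

1. Receive $r_t$. Find a saddle point $(\sigma_t,\nu_t)$ of $\min_{\sigma\in\widehat\Sigma}\max_{\nu\in\Delta(\Phi)}\mathbb E_{\phi\sim\nu}\Gamma(\sigma,\phi,r_t)$.
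2. Deploy $\sigma_t$. Observe the agent $i_t$ and the trajectory $\zeta_t$.
3. Draw a deviation from $\nu_t$ and let $k_t$ be its agent. Query it to get $\xi_t$, and query obedience to get $\xi_t^0$.
4. Give the online learner the function
$$G_t(r)=\big[u_{i_t}(\zeta_t,r_{i_t})-J_{i_t}(\sigma_t,r_{i_t})\big]-\big[u_{k_t}(\xi_t,r_{k_t})-u_{k_t}(\xi_t^0,r_{k_t})\big].$$

Return $\bar\sigma=\frac1T\sum_t\sigma_t$.

The expert is queried on a maximin deviation for the current reward estimate, which may differ from the deviation the agent just played. Under the estimate, the expert is then at least as exploitable as the learner. Any true regret gap therefore gives a direction in which to correct the estimate.

**Theorem 5.1 (`DUEL` Upper Bound).** *With probability at least $1-\delta$, every $\sigma_t$ and $\bar\sigma$ match all the expert's values within $2\epsilon$, and*

$$\mathcal R(\bar\sigma,r^\star)\le\frac1T\sum_{t=1}^T\mathcal R(\sigma_t,r^\star)\le\mathcal R(\sigma_E,r^\star)+\alpha+\frac{\mathrm{Reg}_T}T+8\sqrt{\frac{2\ln(2/\delta)}T}.$$

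*For $\mathcal F_d$, the regret gap is at most $\alpha+O(\epsilon)$ after $O((m+\log(1/\delta))/\epsilon^2)$ queries and deployments, independently of $d$. For a general class, $O((m\log(2N_{\mathcal F}(\epsilon/4))+\log(1/\delta))/\epsilon^2)$ suffice.*

### 5.2 Neither Source Suffices Alone

Theorem 5.1 controls regret only at $r^\star$, whereas Definition 3.1 covers all profiles. The next result shows that the speedup does not come from this weaker goal.

**Theorem 5.2 (Separation).** *For all large $d$, there is a two-agent game with $H=2$, and a distribution over pairs $(\sigma_E,r^\star)$ with $r^\star\in\mathcal F_d^2$, such that $\sigma_E$ is always an exact CE for $r^\star$ and the following holds. Suppose that with probability $0.9$ a learner returns $\sigma$ with*

$$\max_i\,[J_i(\sigma_E,r_i^\star)-J_i(\sigma,r_i^\star)]\le\tfrac1{200},\qquad\mathcal R(\sigma,r^\star)\le\tfrac1{200}.$$

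*(a) If it uses no deployments, it needs $e^{\Omega(d)}$ queries.*

*(b) If it queries only obedient trajectories, however many, it needs $e^{\Omega(d)}$ deployments. This holds even if $\alpha=0$ and indifferent agents obey.*

In the same game, `DUEL` needs $O(1)$ trajectories in total.

## 6 Conclusion

Given the dynamics, a reward class of finite covering number is enough to imitate an expert's incentives in any Markov game. The extra cost over matching values is controlled by how many rewards in the class can be screened. For linear rewards this cost is exponential in the dimension, and it disappears once the learner can also watch its own agents.

Three questions remain. For general classes, the bounds in Corollary 4.3 differ by an entropy term and a factor of about $\epsilon^{-2}$. Our saddle-point problems can be exponentially large, so it would be useful to identify games in which they are tractable. Finally, our deployment model does not cover several agents deviating at once.

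## Appendix A: Useful Lemmas

**Lemma A.1 (Values).** *With $\lceil8\epsilon^{-2}\ln(4mN_{\mathcal F}(\epsilon/4)/\delta)\rceil$ obedient trajectories, $\sigma_E\in\widehat\Sigma$ with probability at least $1-\delta/2$. For $\mathcal F_d$, $O(\epsilon^{-2}\log(m/\delta))$ trajectories suffice.*

*Proof.* Hoeffding's inequality and a union bound give error at most $\epsilon/2$ on an $(\epsilon/4)$-cover, hence at most $\epsilon$ on $\mathcal F$.

For $\mathcal F_d$, agent $i$'s largest error is the norm of the difference between an average of $n$ i.i.d. vectors in the unit ball and its mean. Its expectation is at most $n^{-1/2}$. By McDiarmid's inequality, it exceeds $n^{-1/2}+\sqrt{2\ln(2m/\delta)/n}$ with probability at most $\delta/(2m)$. ∎

**Lemma A.2 (Menus).** *For every class,*

*(a) $M_{\mathcal F}(\epsilon)\le\lceil2D_{\mathcal F}(\epsilon/2)\ln(4/\epsilon)\rceil$;*

*(b) $M_{\mathcal F}(\epsilon)\le|\mathcal F|$;*

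*(c) $M_{\mathcal F_d}(\epsilon)\le C_d\,\epsilon^{-(d-1)/2}$.*

*Proof.* Fix $\mathcal P$ and $p$, and choose a maximizer $P_f\in\mathcal P$ for each $f$. Keeping all these maximizers proves (b).

(a) Put $D=D_{\mathcal F}(\epsilon/2)$. Say that $f'$ *serves* $f$ if $f(P_{f'})\ge f(P_f)-\epsilon/2$. Every function serves itself. Form a graph on the support of $p$ by joining two functions when either serves the other. An independent set is screened with margin $\epsilon/2$, so it has at most $D$ elements.

The Motzkin–Straus theorem [22] implies that, in a graph with independence number at most $D$, two independent draws from any distribution on the vertices are equal or adjacent with probability at least $1/D$. By symmetry, the second draw serves the first with probability at least $1/(2D)$. Hence, under any distribution, some single function serves mass at least $1/(2D)$.

Apply this repeatedly to $p$ conditioned on the functions not yet served, each time adding the serving function's lottery to the menu. After $\lceil2D\ln(4/\epsilon)\rceil$ steps the unserved mass is at most $\epsilon/4$. The expected loss is at most $\epsilon/2+2\cdot\epsilon/4$.

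(c) Identify lotteries with their means, and let $Z$ be the convex hull of $\mathcal P$. Take a $2\sqrt\epsilon$-net of the sphere of radius $2$, of size $O_d(\epsilon^{-(d-1)/2})$, and project each net point onto $Z$.

Given a unit vector $w$, let $y$ maximize $\langle w,\cdot\rangle$ on $Z$. Choose $t\ge1$ with $z=y+tw$ on that sphere. Let $z'$ be a nearest net point and $y'$ its projection. Since $\langle z'-y',y-y'\rangle\le0$,

$$t\langle w,y-y'\rangle\le\langle(z-z')-(y-y'),\,y-y'\rangle\le\|z-z'\|^2/4\le\epsilon.$$

By Carathéodory's theorem, each projected point is a convex combination of at most $d+1$ members of $\mathcal P$. These members form a menu with loss at most $\epsilon$ for every $\|w\|\le1$. ∎

**Lemma A.3 (Coins).** *Consider $k\ge2$ coins with values in $\{\pm1\}$ and unknown means in $\{\pm\rho\}$, where $0<\rho\le1/2$. If an adaptive algorithm makes at most $T$ flips and, for every choice of means, identifies all of them with probability at least $0.9$, then $T\ge ck\ln k/\rho^2$.*

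*Proof.* Draw the signs independently and uniformly, and draw an infinite sequence of flips for each coin in advance. Given the observations, the posterior is a product distribution. If the observed flips of coin $l$ sum to $S_l$, its likelier sign has posterior probability $(1+e^{-\lambda|S_l|})^{-1}$, where $\lambda=\ln\frac{1+\rho}{1-\rho}\le3\rho$. The success probability is at most the expected product of these numbers.

Set $t_0=2T/k$. Call a coin *quiet* if all its partial sums up to time $t_0$ have absolute value at most $\rho t_0+10\sqrt{t_0}$. By Kolmogorov's maximal inequality, each coin is quiet with probability at least $0.99$. By Markov's inequality, with probability at least $0.96$ at most $k/4$ coins are not quiet.

At most $k/2$ coins are flipped more than $t_0$ times. So on this event at least $k/4$ coins satisfy $\lambda|S_l|\le\Lambda:=3v+30\sqrt v$, where $v=\rho^2t_0$. Therefore

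$$0.9\le0.04+(1+e^{-\Lambda})^{-k/4}\le0.04+2^{-ke^{-\Lambda}/4}.$$

Since $2^{-1/4}<0.86$, this forces $\Lambda\ge\ln k$. As $k\ge2$, it follows that $v\ge c\ln k$. ∎

**Lemma A.4 (Trade-offs).** *Let $0<\rho\le1/2$ and $\kappa>0$. Suppose we are given rewards $f_{j,a}\in\mathcal F$ and lotteries $L_0$ and $L_{j,a,b}$, for $j\in[n]$ and $a,b\in\{\pm1\}$. Put $L_{j,a}(\mu)=\frac{1+\mu}2L_{j,a,+}+\frac{1-\mu}2L_{j,a,-}$, and assume:*

*(i) $f_{j,a}(L_{j,a}(\mu))=c_{j,a}+a\kappa\mu$ for all $\mu\in[-1,1]$, for some constants $c_{j,a}$;*

*(ii) for every $\mu\in\{\pm\rho\}^n$, the lottery $L_{j,a}(\mu_j)$ maximizes $f_{j,a}$ among $L_0$ and all the $L_{k,a'}(\mu_k)$.*

*Then $Q_{\mathcal F}(m,\epsilon)\ge c\,mn\ln(mn)/\rho^2$ whenever $\epsilon\le\kappa\rho/7$. This holds with $H=3$, with samples at arbitrary states, and with history-dependent outputs. If $f_{j,-}=-f_{j,+}$ for all $j$, it holds for the regret gap alone.*

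*Proof.* *The game.* At step 1, each agent $i$ chooses $j_i\in\{0,\dots,n\}$, and the next state is $(j_1,\dots,j_m)$. At step 2, each agent simultaneously chooses $(a_i,b_i)\in\{\pm1\}^2$. The state at step 3 lists one outcome per agent, drawn independently. Agent $i$'s outcome is drawn from $L_0$ if $j_i=0$, and from $L_{j_i,a_i,b_{i+1}}$ otherwise, with indices modulo $m$. At steps 1 and 2 every outcome is a fixed $x_0$.

*The experts.* Fix $\mu\in\{\pm\rho\}^{m\times n}$. At step 1 the expert recommends $0$ to everyone. At step 2 it recommends $+1$ in every coordinate, with one exception. If the state has exactly one nonzero entry $j_i=j$, then $b_{i+1}$ is drawn with mean $\mu_{ij}$. Every trajectory query or state query can thus be simulated with at most one flip of one of $mn$ coins.

*Imitation identifies the coins.* A lone deviator's own recommendations are constant. So (i) and (ii) give

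$$3B_i(\sigma_E,f_{j,a})=2f_{j,a}(x_0)+c_{j,a}+a\kappa\mu_{ij}.$$

Let $\sigma$ be any mediator. Let $\widehat\mu_{ij}$ be the mean of $b_{i+1}$ under $\sigma$ when agent $i$ plays $j$ at step 1 and the others obey. It does not depend on agent $i$'s simultaneous choice of $a_i$. Playing $j$ and then $a$ shows that

$$B_i(\sigma,f_{j,a})-B_i(\sigma_E,f_{j,a})\ge a\kappa(\widehat\mu_{ij}-\mu_{ij})/3. \tag{2}$$

If $\sigma$ $\epsilon$-imitates $\sigma_E$, then (1) and (2) for both signs give $|\widehat\mu_{ij}-\mu_{ij}|\le6\epsilon/\kappa<\rho$. The output therefore identifies every coin, and Lemma A.3 applies.

*The regret gap alone.* Suppose $f_{j,-}=-f_{j,+}$, and put $z_{ij}=J_i(\sigma,f_{j,+})-J_i(\sigma_E,f_{j,+})$. The learner can compute $z_{ij}$, because the expert's obedient play does not depend on $\mu$. The regret condition and (2) give $a[\kappa(\widehat\mu_{ij}-\mu_{ij})/3-z_{ij}]\le\epsilon$ for both signs. Thus $\widehat\mu_{ij}-3z_{ij}/\kappa$ is within $3\epsilon/\kappa<\rho$ of $\mu_{ij}$, and Lemma A.3 applies again. ∎

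## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

Condition on an initial sample for which $\sigma_E\in\widehat\Sigma$. Write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and define

$$\ell_t(\theta)=\tfrac14\big(2+\mathbb E_{g\sim\nu_t}J_\theta(\sigma_E,g(\theta))-B_\theta(\sigma_t)\big)\in[0,1].$$

*Step 1: The saddle point.* For each agent $i$, apply Definition 4.2 to the lotteries that $\Phi_i$ induces against $\sigma_t$, with $p_t$ conditioned on $i$. Sending each type to its best menu item gives a plan $g$ with

$$\mathbb E_{\theta\sim p_t}J_\theta(\sigma_t,g(\theta))\ge\mathbb E_{\theta\sim p_t}B_\theta(\sigma_t)-\epsilon.$$

The left side is at most the value of the saddle-point problem, and $\nu_t$ guarantees at least that value against $\sigma_E\in\widehat\Sigma$. Hence $\langle p_t,\ell_t\rangle\ge(2-\epsilon)/4$. Since $J_\theta(\sigma_E,\phi)\le B_\theta(\sigma_E)$ for every deviation $\phi$ of that type's agent, every $\theta$ satisfies

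$$B_\theta(\sigma_t)-B_\theta(\sigma_E)\le\epsilon+4\big(\langle p_t,\ell_t\rangle-\ell_t(\theta)\big). \tag{3}$$

*Step 2: The bandit bound.* We follow the implicit exploration argument of [16]. Given $g_t$, the event $g_t(\theta)=\phi_t$ has probability $q_t(\theta)$. On that event, $u_\theta(\xi_t)$ has mean $J_\theta(\sigma_E,g_t(\theta))$. Write $\widehat\ell_t(\theta)=X_t(\theta)/(q_t(\theta)+\eta)$, with $X_t(\theta)\in[0,1]$. Then

$$\mathbb E_t\frac{X_t(\theta)}{q_t(\theta)}=\ell_t(\theta),\qquad \mathbb E_t[X_t(\theta)\mid g_t]\le q_t(\theta),\qquad\sum_\theta\frac{p_t(\theta)}{q_t(\theta)}=|g_t(\Theta)|\le mM.$$

These facts imply

$$\mathbb E_t\langle p_t,\widehat\ell_t\rangle\ge\langle p_t,\ell_t\rangle-\eta mM,\qquad\mathbb E_t\langle p_t,\widehat\ell_t^{\,2}\rangle\le mM.$$

Let $W_t=\langle p_t,\widehat\ell_t\rangle-\frac\eta2\langle p_t,\widehat\ell_t^{\,2}\rangle$. Because $\eta\widehat\ell_t\le1$ and $\langle p_t,\widehat\ell_t\rangle\le1$, we have $W_t\in[0,1]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,

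$$\sum_t\langle p_t,\ell_t\rangle\le\sum_tW_t+\tfrac32\eta mMT+\sqrt{T\iota/2}. \tag{4}$$

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\ln\langle p_t,e^{-\eta\widehat\ell_t}\rangle\le-\eta W_t$. Summing over $t$ and comparing the total weight with the weight of $\theta$,

$$\sum_tW_t\le\sum_t\widehat\ell_t(\theta)+\iota/\eta. \tag{5}$$

Finally, put $z=\eta X_t(\theta)/q_t(\theta)$. Then $\eta\widehat\ell_t(\theta)\le z/(1+z)\le\ln(1+z)$, so

$$\mathbb E_te^{\eta\widehat\ell_t(\theta)}\le1+\eta\ell_t(\theta)\le e^{\eta\ell_t(\theta)}.$$

Apply Markov's inequality to the resulting supermartingale and take a union bound. With probability at least $1-\delta/4$, all $\theta$ satisfy

$$\sum_t\widehat\ell_t(\theta)\le\sum_t\ell_t(\theta)+\iota/\eta. \tag{6}$$

With our choice of $\eta$, (4)–(6) give $\sum_t(\langle p_t,\ell_t\rangle-\ell_t(\theta))\le5\sqrt{mMT\iota}$.

*Step 3: Averaging.* By (3) and the convexity of $B_\theta$,

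$$B_\theta(\bar\sigma)-B_\theta(\sigma_E)\le\epsilon+20\sqrt{mM\iota/T}\le2\epsilon.$$

Passing from $\mathcal F_0$ to $\mathcal F$ adds at most $\epsilon/2$. Since $\bar\sigma$ and $\sigma_E$ both lie in $\widehat\Sigma$, their values differ by at most $2\epsilon$. Each agent's regret therefore exceeds its regret under the expert by at most $4.5\epsilon$, for every reward. Maximizing over agents proves imitation. The query count is $T$ plus the sample of Lemma A.1, and the total failure probability is at most $\delta$. ∎

### B.2 Proof of Theorem 4.2

Label $2n+1$ pairs screened with margin $\gamma$ as $(f_0,P_0)$ and $(f_{j,a},P_{j,a})$. Define

$$e_{j,a}=f_{j,a}(P_{j,a})-f_{j,a}(P_{j,-a})>\gamma,\qquad\lambda_{j,a}=\frac{\gamma}{2e_{j,a}}<\frac12,$$

$$L_0=P_0,\qquad L_{j,a,a}=P_{j,a},\qquad L_{j,a,-a}=(1-\lambda_{j,a})P_{j,a}+\lambda_{j,a}P_{j,-a}.$$

Fix $(j,a)$ and let $V=f_{j,a}(P_{j,a})$. Then

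$$f_{j,a}(L_{j,a}(\mu))=V-\tfrac\gamma4(1-a\mu)\ge V-\gamma/2.$$

This is condition (i) of Lemma A.4, with $\kappa=\gamma/4$.

The lottery $L_{j,-a}(\mu)$ puts weight at least $1/2$ on $P_{j,-a}$ and the rest on $P_{j,a}$. Its value under $f_{j,a}$ is thus at most $V-\gamma/2$. The lottery $L_0$, and each $L_{k,a'}(\mu)$ with $k\ne j$, is a mixture of screened lotteries other than $P_{j,a}$, so its value is below $V-\gamma$. This proves (ii). Apply Lemma A.4 with $\rho=28\epsilon/\gamma\le1/2$. ∎

### B.3 Proof of Theorem 4.4

The upper bounds follow from Theorem 4.1, Lemma A.2(b) and (c), and the bound $N_{\mathcal F_d}(\epsilon)\le(3/\epsilon)^d$.

For the lower bounds, put $\rho=14\epsilon<1/2$. Let $v_1,\dots,v_n$ be unit vectors with $|\langle v_j,v_k\rangle|\le1-2\rho$ for $j\ne k$. Let $f_{j,a}=\langle av_j,\cdot\rangle$, let $L_0$ be the point mass at $0$, and let $L_{j,a,b}$ be the point mass at $(a+b)v_j/2$. Then

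$$f_{j,a}(L_{j,a}(\mu))=(1+a\mu)/2,$$

so condition (i) of Lemma A.4 holds with $\kappa=1/2$.

When all means are $\pm\rho$, this value is at least $(1-\rho)/2$. The lotteries $L_0$ and $L_{j,-a}(\mu_j)$ have nonpositive value. For $k\ne j$, the value of $L_{k,a'}(\mu_k)$ is at most $(1+\rho)(1-2\rho)/2\le(1-\rho)/2$. So (ii) holds. Since $f_{j,-}=-f_{j,+}$, Lemma A.4 gives $\Omega(mn\log(mn)/\epsilon^2)$ queries for the regret gap alone.

For finite classes, take $n=\lfloor(K-1)/2\rfloor$ orthonormal vectors and $\mathcal F=\{0\}\cup\{f_{j,a}\}$.

For $\mathcal F_d$, take a maximal family of such vectors in $\mathbb R^d$. By maximality, the balls of radius $2\sqrt\rho$ around the points $\pm v_j$ cover the unit sphere. Comparing surface areas gives $n\ge c_d\,\epsilon^{-(d-1)/2}$. For $d\ge2$ this also gives $\log(mn)=\Omega_d(\log(m/\epsilon))$. ∎

### B.4 Proof of Theorem 4.5

There are constants $k_0,h>0$ and, for infinitely many $n$, a $k_0$-regular bipartite graph $(V_1\sqcup V_2,E)$ on $n$ vertices in which every set $U$ with $|U|\le n/2$ has at least $h|U|$ outgoing edges [23]. Fix bits $\chi_v$ on the vertices with odd sum.

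An assignment $x\in\{0,1\}^E$ *violates* $v$ if $\sum_{e\ni v}x_e\not\equiv\chi_v\pmod2$. Summing over vertices shows that every assignment violates an odd number of them. Flipping the bits along a path changes the status of its two ends only. As the graph is connected, for each $v$ some assignment violates only $v$.

*The game.* A *clause* is a pair $(v,y)$, where $y$ assigns bits to the edges at $v$ and violates $v$.

1. Agent 1 stays, chooses a clause, or chooses an edge. Staying leads to two dummy states.
2. At clause $(v,y)$, agent 2 chooses an edge $e\ni v$, and play moves to state $(e,1-y_e)$. At edge $e$, agent 2 chooses a bit $\beta$, and play moves to state $(e,\beta)$.
3. At state $(e,\beta)$, agent 2 says "yes" or "no".

There are $O(n)$ states. For $k\in\{1,2\}$, reward $f_k$ pays $1$ for "no", and $-1$ at step 1 for choosing an edge or a clause outside $V_k$. Reward $f_3$ pays $1$ for "yes", and $-1$ at step 1 for choosing a clause. All other payments are zero. These three rewards and the zero function are defined on an outcome space that does not depend on $n$.

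*The experts.* The expert $\sigma_x$ recommends staying. At $(e,\beta)$ it says "yes" exactly when $x_e=\beta$. At edge $e$ it chooses $1-x_e$. At clause $(v,y)$ it chooses the first edge on which $x$ and $y$ differ, or the first edge at $v$ if they agree. Each query can be simulated by reading at most $k_0$ bits of $x$. Moreover, $B_1(\sigma_x,f_3)=0$, and $B_1(\sigma_x,f_k)=0$ whenever $x$ violates no vertex of $V_k$.

Draw $v^\star$ uniformly, and then draw $x$ uniformly among the assignments that violate only $v^\star$.

*A successful Markov output reveals the side of $v^\star$.* Let $\sigma$ be Markov, and let $\tau(e,\beta)$ be its probability of recommending "yes" at $(e,\beta)$. Choose $\widehat x_e\in\arg\max_\beta\tau(e,\beta)$. The deviation that chooses edge $e$ shows that

$$3B_1(\sigma,f_3)\ge\min_\beta\tau(e,\beta)=\tau(e,1-\widehat x_e).$$

The assignment $\widehat x$ violates some vertex $v$. Let $V_k$ be the side of the first such vertex, so that $k$ is a function of $\sigma$. The clause given by $v$ and the restriction of $\widehat x$ leads only to states of the form $(e,1-\widehat x_e)$. Hence

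$$3B_1(\sigma,f_k)\ge1-3B_1(\sigma,f_3).$$

If $v^\star\notin V_k$ and $\sigma$ $\epsilon$-imitates $\sigma_x$, then (1) gives $12\epsilon\ge1$. For $\epsilon=1/13$, success therefore implies $v^\star\in V_k$.

*Finding the side takes $\Omega(n)$ reads.* By averaging, it suffices to consider a deterministic algorithm that reads at most $hn/20$ distinct bits. Condition on $v^\star$ and on the bits read so far, and consider the graph of unread edges.

If the next edge lies on a cycle of that graph, its bit is uniform, because flipping the cycle preserves every constraint. Otherwise its removal splits a component in two. Let $U$ be the smaller part, with ties broken by a fixed rule. Summing the constraints over $U$ determines the bit from $\chi$, the earlier answers, and whether $v^\star\in U$.

Define a reference run that answers cycle edges with fair coins and answers the other edges as if $v^\star\notin U$. This run is independent of $v^\star$. At its end, the components of size at most $n/2$ contain at most $2(hn/20)/h=n/10$ vertices in total, by expansion. So one component has at least $0.9n$ vertices, and it is disjoint from every set $U$ used during the run.

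Couple the true run to the reference run through the fair coins. They agree whenever $v^\star$ lies in this large component. The component contains at least $0.4n$ vertices of the side that the reference run does not guess. The algorithm thus fails with probability at least $0.4$. Success with probability $0.9$ requires more than $hn/(20k_0)=\Omega(|\mathcal S|)$ queries. ∎

### B.5 Proof of Theorem 5.1

Condition on an initial sample for which $\sigma_E\in\widehat\Sigma$. The value claim follows because $\widehat\Sigma$ is convex and contains every $\sigma_t$.

Let $\phi_t$ be the deviation played in deployment $t$. Given the past and $\phi_t$, the mean of $G_t(r)$ is

$$\bar G_t(r)=\Gamma(\sigma_t,\phi_t,r)-\mathbb E_{\phi\sim\nu_t}\Gamma(\sigma_E,\phi,r).$$

At $r=r_t$, the first term is at most the saddle value and the expectation is at least that value. Thus $\bar G_t(r_t)\le0$. At $r=r^\star$, Definition 5.1 gives

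$$\bar G_t(r^\star)\ge\mathcal R(\sigma_t,r^\star)-\alpha-\mathcal R(\sigma_E,r^\star).$$

Since $G_t(r^\star)-G_t(r_t)\in[-8,8]$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\delta/2$,

$$\sum_t[\mathcal R(\sigma_t,r^\star)-\mathcal R(\sigma_E,r^\star)-\alpha]\le\sum_t[\bar G_t(r^\star)-\bar G_t(r_t)]\le\mathrm{Reg}_T+8\sqrt{2T\ln(2/\delta)}.$$

Convexity of $\mathcal R(\cdot,r^\star)$ gives the bound for $\bar\sigma$.

For $\mathcal F_d$, the profiles form a convex set of vectors with norm at most $\sqrt m$, and each $G_t$ has gradient norm at most $4$. Projected online gradient ascent from the origin gives $\mathrm{Reg}_T\le4\sqrt{mT}$ [25].

For a general class, run Hedge on $\mathcal F_0^m$ and play the mean of its distribution. The gains lie in $[-4,4]$, and rounding a profile to $\mathcal F_0^m$ changes each gain by at most $\epsilon$. The standard Hedge bound [24] gives

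$$\mathrm{Reg}_T\le8\sqrt{Tm\ln N_{\mathcal F}(\epsilon/4)/2}+\epsilon T.$$

Adding the initial sample of Lemma A.1 gives the stated counts. ∎

### B.6 Proof of Theorem 5.2

Let $d'=\lfloor(d-1)/2\rfloor$ and $n=\lfloor e^{d'/16}\rfloor$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^{d'}$ whose pairwise inner products have absolute value at most $1/2$. They exist by Hoeffding's inequality and a union bound applied to random sign vectors.

*The game.* Agent 1 first stays or enters one of the states $s_1,\dots,s_n$. At $s_j$, agent 2 chooses $b\in[n]$, and both agents receive the outcome $(1,v_j,v_b)/\sqrt3$, padded with a zero if needed. All other outcomes are $0$.

Draw $j^\star,b_1,\dots,b_n$ independently and uniformly from $[n]$, and write $b^\star=b_{j^\star}$. The expert recommends staying, and recommends $b_j$ at $s_j$. The true reward weights are

$$w_1=(-3,\,4v_{j^\star},\,-v_{b^\star})/\sqrt{26},\qquad w_2=(-1,0,0).$$

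Agent 1's reward at $(s_j,b)$ is

$$\big(-3+4\langle v_{j^\star},v_j\rangle-\langle v_{b^\star},v_b\rangle\big)/\sqrt{78}.$$

It is negative if $j\ne j^\star$. At $j=j^\star$ it is zero for $b=b^\star$, and at least $1/(2\sqrt{78})$ otherwise. Agent 2's reward does not depend on its own action. So the expert is an exact CE, and both its values are zero.

*Success identifies $b^\star$.* Put $\epsilon=1/200$, and let $\pi$ be the probability of entry under obedient play of a successful $\sigma$. Agent 2's value is $-\pi/(2\sqrt3)$, so $\pi\le2\sqrt3\epsilon$. Agent 1's value is then at most $\sqrt3\epsilon$, and its best-response value is at most $(1+\sqrt3)\epsilon$. If agent 1 enters $s_{j^\star}$, the mediator must therefore recommend an action other than $b^\star$ with probability at most

$$4\sqrt{78}\,(1+\sqrt3)\,\epsilon<1/2.$$

Thus $b^\star$ is the majority recommendation of $\sigma$ after entry to $s_{j^\star}$.

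*(a)* Each query reveals at most one $b_j$, and the whole transcript is independent of $j^\star$. With $T$ queries, $b^\star$ is revealed with probability at most $T/n$. Otherwise it is uniform given the transcript and $j^\star$. The success probability is at most $(T+1)/n$.

*(b)* Tell the learner $j^\star$. Obedient expert trajectories carry no information. Agent 2 never gains from deviating, so we may let agent 1 respond in every deployment, obeying when obedience is optimal and entering $s_{j^\star}$ otherwise.

This agent enters $s_{j^\star}$ in all cases but one. It stays if it is told to stay and, conditional on that recommendation, the mediator would recommend $b^\star$ at $s_{j^\star}$ with probability one. Each deployment therefore tests at most one candidate for $b^\star$, and its trajectory has the same law for all other candidates. With $T$ deployments and a final guess, the success probability is at most $(T+1)/n$.

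In both cases $T\ge0.9n-1=e^{\Omega(d)}$. ∎
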